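# A sharp information threshold for the moving window rule on vicinities of dependent curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving window rule of Younso (2020) classifies a site of a functional random field from $l$ neighbouring curves. Its consistency rests on a Lebesgue differentiation hypothesis for their joint law. We study when a hypothesis on a single curve can replace it. Let $l\ge2$, and suppose that the law of one curve differentiates every integrable function almost everywhere. If the joint law has a density $h$ with respect to the product of its marginals and $\mathbb E(\log_+h)^{l-1}<\infty$, the hypothesis holds for every product metric given by a monotone norm. For $l=2$ this means finite mutual information. For the $\ell^p$ product metrics with $p<\infty$, no weaker moment of $\log_+h$ suffices. We construct finitely dependent fields that satisfy all the other hypotheses and have Bayes risk zero, while the error along an admissible bandwidth sequence is asymptotically at least $1-\varepsilon$. For the maximum metric, the existence of $h$ is enough. Without a density, the rule can fail for all these metrics and all bandwidths tending to zero.

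*Key words and phrases.* Moving window rule, functional data, random field, product metric, Lebesgue differentiation, mutual information, consistency.

## 1 Introduction

Local averaging rules are not universally consistent for functional data. Abraham, Biau and Cadre (2006) show this for the moving window rule, and Cérou and Guyader (2006) for the nearest neighbor rule. The cause is the failure of the Lebesgue differentiation theorem, which occurs even for Gaussian laws, see Preiss, Riss and Tišer (2021). Preiss (1983) characterizes the complete separable spaces in which every law differentiates integrable functions almost everywhere. Pestov (2025) and Györfi et al. (2026) study the consequences for nearest neighbor methods, and Wang et al. (2026) characterize the Gaussian laws on Hilbert space that differentiate bounded functions.

To classify a site whose curve is missing, Younso (2020) applies the moving window rule to the vector of $l$ neighbouring curves, using a product metric. He assumes the differentiation property for the law of this vector. That assumption involves the spatial dependence as well as the geometry of the curves. One would like to check it on a single curve and leave the dependence to the mixing condition. The counterexamples above do not decide whether this is possible, since in them one curve already behaves badly.

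Two earlier lines of work concern products. Le Donne and Rigot (2019, Section 3.2) show that the weak Besicovitch covering property is preserved by the maximum metric, but not always by $\ell^p$ metrics. Their counterexample is a doubling space. In such spaces ball averages converge in $L^1$ for every law (Aldaz (2019)), so the moving window rule is unaffected. Jessen, Marcinkiewicz and Zygmund (1935) prove that rectangles in $\mathbb R^l$ differentiate $L(\log L)^{l-1}$, and this class is optimal, see Saks (1935). This divergence does not by itself affect the rule either. It requires a rectangle chosen separately at each point, whereas the rule needs only convergence in measure for balls of a common radius.

In the present paper we show that $L(\log L)^{l-1}$ is nevertheless the exact threshold. When the law of one curve differentiates all integrable functions, this condition on the joint density yields Younso's assumption. For $\ell^p$ metrics with $p<\infty$, every weaker moment condition allows inconsistency along an admissible bandwidth sequence, even under finite dependence. The main new tool is Lemma 3.4. It builds an ultrametric for which product balls of one fixed radius select, at each point, a rectangle from a prescribed family. We also show that a density suffices for the maximum metric and cannot be dispensed with for any product metric.

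Section 2 fixes notation and Section 3 states the results. Section 4 compares metrics and vicinities on one example. Section 5 contains the proofs.

## 2 Moving window rule and product metrics

Let $(\mathcal E,d)$ be a separable metric space and $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ a strictly stationary field in $\mathcal E\times\{0,1\}$. Fix a vicinity $\nu=\{\mathbf v_1,\dots,\mathbf v_l\}\subset\mathbb Z^N\setminus\{\mathbf 0\}$. Throughout, $N\ge1$ and $\nu$ are arbitrary, with $l\ge2$. Put
$$X_{(\mathbf j)}=(X_{\mathbf j+\mathbf v_1},\dots,X_{\mathbf j+\mathbf v_l}).$$
Let $\lambda$ be the law of $X_{\mathbf 0}$, let $\Lambda=\lambda^{\otimes l}$, and let $\mu$ be the law of $X_{(\mathbf 0)}$. The regression function is $\eta(\mathbf x)=\mathbb P(Y_{\mathbf 0}=1\mid X_{(\mathbf 0)}=\mathbf x)$, and the Bayes risk is $L^*=\int\min(\eta,1-\eta)\,d\mu$.

A *product metric* on $\mathcal E^l$ has the form
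$$\rho(\mathbf x,\mathbf z)=\Psi\big(d(x_1,z_1),\dots,d(x_l,z_l)\big),$$
where $\Psi$ is a norm on $\mathbb R^l$ that is nondecreasing in each variable on $[0,\infty)^l$. The $\ell^p$ norm gives $\rho_p$. Every product metric satisfies $\rho\ge c_\Psi\rho_\infty$ for some $c_\Psi>0$. We write $B_{\mathbf x,b}$ for closed $\rho$-balls and $B(x,s)$ for closed $d$-balls. On the support of $\mu$, set
$$\bar\eta_b(\mathbf x)=\frac1{\mu(B_{\mathbf x,b})}\int_{B_{\mathbf x,b}}\eta\,d\mu .$$

The field is observed on $\prod_{k=1}^N\{1,\dots,n_k\}$, apart from a bounded number of sites. Let $\hat{\mathbf n}=n_1\cdots n_N$, and let $\mathcal J_{\mathbf n}$ be the set of observed sites with a fully observed vicinity. For a bandwidth $b=b(\mathbf n)>0$, the rule is
$$g_{\mathbf n}(\mathbf x)=1\iff\sum_{\mathbf i\in\mathcal J_{\mathbf n}}(2Y_{\mathbf i}-1)\mathbb 1_{\{X_{(\mathbf i)}\in B_{\mathbf x,b}\}}>0. \tag{2.1}$$
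As in the proof of Younso (2020), its error $L_{\mathbf n}$ is evaluated on an independent copy of $(X_{(\mathbf 0)},Y_{\mathbf 0})$. The rule is *consistent* if $\mathbb EL_{\mathbf n}\to L^*$ as $\min_kn_k\to\infty$.

## 3 General assumptions and main results

Younso (2020) uses the following three assumptions.

**Assumption 1.** Some increasing sequence of totally bounded sets $\mathcal F_k\subset\mathcal E^l$ satisfies $\mu(\bigcup_k\mathcal F_k)=1$.

**Assumption 2.** There is $C$ such that $\mathbb P(X_{(\mathbf i)}\in B_{\mathbf x,b},\,X_{(\mathbf j)}\in B_{\mathbf x,b})\le C\mu(B_{\mathbf x,b})^2$ for all $\mathbf x$, all small $b$, and all sites $\mathbf i,\mathbf j$ with disjoint vicinities.

**Assumption 3.** $\bar\eta_b\to\eta$ in $\mu$-measure as $b\to0$.

Call a bandwidth sequence *admissible* if $b\to0$ and $\mathcal N(b/2,\mathcal F_k,\rho)/\hat{\mathbf n}\to0$ for every $k$, where $\mathcal N$ denotes the covering number.

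**Theorem A (Younso (2020), Theorem 3.1).** *Suppose that the strong mixing coefficient between any finite sets of sites $E,E'$ is at most $C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta}$, with $\theta>2N$. Under Assumptions 1–3, the rule is consistent for every admissible bandwidth sequence.*

A field is *finitely dependent* if sets of sites farther apart than some constant are independent. Such a field satisfies the mixing condition for every $\theta$.

We wish to replace Assumption 3 by a condition on one curve.

**Assumption 4.** For every $f\in L^1(\lambda)$, as $s\to0$,
$$A_sf(x):=\frac1{\lambda(B(x,s))}\int_{B(x,s)}f\,d\lambda\longrightarrow f(x)\qquad\lambda\text{-a.e.}$$

**Remark 3.1.** Assumption 4 holds for every law on a finite-dimensional normed space, and more generally on the spaces of Preiss (1983). It holds for every law on a compact ultrametric space by martingale convergence, because balls of a given radius form a partition. It is stronger than the one-curve version of Assumption 3, so our negative results apply to that version too.

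When $\mu\ll\Lambda$, put
$$h=\frac{d\mu}{d\Lambda},\qquad \iota=\log_+h(X_{(\mathbf 0)}).$$
For $l=2$, the condition $\mathbb E\iota<\infty$ says that the two curves have finite mutual information.

We need four lemmas. Let $Mf=\sup_{s>0}A_s|f|$. The supremum may be taken over rational $s$. Each $A_s$ is continuous from $L^1(\lambda)$ to convergence in measure, and Assumption 4 makes $Mf$ finite almost everywhere. The first lemma is therefore an instance of Banach's continuity principle and Nikishin's theorem, see García-Cuerva and Rubio de Francia (1985, Chapter VI).

**Lemma 3.1.** *Under Assumption 4, for every $\varepsilon>0$ there are $C<\infty$ and a set $G$ with $\lambda(G)\ge1-\varepsilon$ such that $\lambda(G\cap\{Mf>t\})\le C\|f\|_1/t$ for all $f\in L^1(\lambda)$ and $t>0$.*

Let $M^*g(\mathbf x)$ be the supremum of the $\Lambda$-averages of $|g|$ over the sets $\prod_iB(x_i,s_i)$ with $s_1,\dots,s_l>0$.

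**Lemma 3.2.** *For every product metric, every $g\in L^1(\Lambda)$, every $\mathbf x$ in the support of $\Lambda$ and every $b>0$,*
$$\int_{B_{\mathbf x,b}}|g|\,d\Lambda\le4^l\,\Lambda(B_{\mathbf x,b})\,M^*g(\mathbf x).$$

The other two lemmas are combinatorial. We write $\mathsf u$ for the uniform probability on any finite set. For $K\ge1$, let $\mathcal W=\{0,1\}^{K+1}$. A *$K$-box* is a set $I_1\times\dots\times I_l\subset\mathcal W^l$, where $I_i$ consists of the words with a prescribed prefix of length $k_i\ge0$, and $\sum_ik_i=K$. Every $K$-box has $\mathsf u$-measure $2^{-K}$. *Symmetric* means invariant under permutations of the $l$ coordinates.

**Lemma 3.3.** *For $\gamma\in(0,1)$ there is $c=c(l,\gamma)$ with the following property. For every $K\ge1$, some nonempty symmetric set $P\subset\mathcal W^l$ has $|P|\le c\,2^KK^{1-l}$, and the $K$-boxes meeting $P$ cover a set of $\mathsf u$-measure at least $1-\gamma$.*

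**Lemma 3.4 (Selection of rectangles).** *Let $\mathcal R$ be a nonempty symmetric family of $K$-boxes. There are a finite set $\mathcal U$, integers $T\ge1$ and $0\le D<lT$, and an ultrametric $\Delta$ on $\mathcal W\times\mathcal U$ with values in $\{0,\dots,T\}$, with the following property. If $\mathbf a=(\mathbf w,\mathbf u)\in\mathcal W^l\times\mathcal U^l$ and $\mathbf w\in\bigcup\mathcal R$, then the ball*
$$\beta(\mathbf a)=\Big\{\mathbf a':\sum_{i=1}^l\Delta(a_i,a_i')\le D\Big\}$$
*contains a set $R\times V$, with $R\in\mathcal R$ and $V\subset\mathcal U^l$, such that $\mathsf u(R\times V)\ge\mathsf u(\beta(\mathbf a))/(l!+1)$.*

We can now state the main results.

**Theorem 3.1 (Sufficient conditions).** *Suppose that Assumption 4 holds and $\mu\ll\Lambda$.*

*(i) For $\rho=\rho_\infty$, Assumption 3 holds.*

*(ii) If $\mathbb E\iota^{l-1}<\infty$, then $\bar\eta_b\to\eta$ $\mu$-almost everywhere for every product metric.*

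*In either case the rule is consistent under the remaining hypotheses of Theorem A.*

**Theorem 3.2 (Sharpness of the moment condition).** *Let $p,q\in[1,\infty)$ and $\varepsilon\in(0,1)$. Let $\chi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\chi(t)=o(t^{l-1})$ as $t\to\infty$. Take $\mathcal E=L^q[0,1]$ and $\rho=\rho_p$. There is a strictly stationary, finitely dependent field, with curves in a compact ultrametric subset of $\mathcal E$, such that:*

*(a) Assumptions 1, 2 and 4 hold, $L^*=0$ and $\mathbb P(Y_{\mathbf 0}=1)\ge1-\varepsilon$;*

*(b) $\mu\ll\Lambda$ and $\mathbb E\chi(\iota)<\infty$;*

*(c) Assumption 3 fails, and $\liminf\mathbb EL_{\mathbf n}\ge1-\varepsilon$ for some admissible bandwidth sequence.*

**Theorem 3.3 (Failure without a density).** *Let $\varepsilon\in(0,1)$ and $\mathcal E=C[0,1]$. There is a strictly stationary, finitely dependent field, with curves in a compact set, that satisfies Assumption 4 and has $L^*=0$, with the following property. For every product metric, Assumptions 1 and 2 hold, and $\liminf\mathbb EL_{\mathbf n}\ge1-\varepsilon$ for every sequence $b(\mathbf n)\to0$.*

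Theorem 3.2 uses a particular admissible sequence, which is enough to rule out the corresponding extension of Theorem A. We do not determine the moment threshold for the existence of *some* consistent bandwidth sequence.

## 4 Comparison studies

Take the field and the bandwidths of Theorem 3.2, with $\chi(t)=t^{l-3/2}$ and $\varepsilon$ small. With the full vicinity and the metric $\rho_p$, the error is asymptotically at least $1-\varepsilon$. We make two changes, keeping the same data and bandwidths. Neither change increases the covering numbers, and Assumptions 1 and 2 persist by Lemma 5.1 below.

**Comparison with the maximum metric.** Replace $\rho_p$ by $\rho_\infty$, the metric used in the simulations of Younso (2020). Theorem 3.1(i) gives $\mathbb EL_{\mathbf n}\to0$. The choice between two equivalent product metrics thus separates perfect classification from almost complete failure.

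**Comparison with smaller vicinities.** Keep $\rho_p$ but use only $l'$ of the neighbours, where $1\le l'<l$. Their joint density $h'$ is a conditional expectation of $h$ under $\Lambda$. The function $t\log^{l-2}(e+t)$ is convex, so Jensen's inequality gives $h'\in L(\log L)^{l-2}$. By Theorem 3.1(ii), or directly by Assumption 4 and Theorem A when $l'=1$, the rule is consistent. Its error tends to its own Bayes risk, which is at most $\varepsilon$. Hence every nonempty proper subvicinity gives a consistent rule, and adding the last neighbour destroys consistency.

## 5 Proofs

**Proof of Lemma 3.2.** Put $F_i(z)=\lambda(B(x_i,d(x_i,z)))$. The set $\{F_i\le2^{-k}\}$ is empty or is an increasing countable union of closed balls about $x_i$, each of mass at most $2^{-k}$. In particular $\{F_i=0\}$ is null. For $\mathbf k\in\{0,1,\dots\}^l$, with $|\mathbf k|=\sum_ik_i$, passing to monotone limits gives
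$$\int_{\prod_i\{F_i\le2^{-k_i}\}}|g|\,d\Lambda\le2^{-|\mathbf k|}M^*g(\mathbf x).$$
Let $\mathcal K$ be the set of $\mathbf k$ for which some $\mathbf z\in B_{\mathbf x,b}$ satisfies $2^{-k_i-1}<F_i(z_i)\le2^{-k_i}$ for all $i$. Then
$$\int_{B_{\mathbf x,b}}|g|\,d\Lambda\le M^*g(\mathbf x)\sum_{\mathbf k\in\mathcal K}2^{-|\mathbf k|}.$$

Let $q_i$ be the quantile function of $d(x_i,X_{\mathbf 0})$. Then $\Lambda(B_{\mathbf x,b})$ is the volume of
$$\{\mathbf t\in(0,1)^l:\Psi(q_1(t_1),\dots,q_l(t_l))\le b\}.$$
If $t_i\le F_i(z_i)$, then $q_i(t_i)\le d(x_i,z_i)$. By monotonicity of $\Psi$, this set therefore contains $\prod_i(2^{-k_i-2},2^{-k_i-1}]$ for every $\mathbf k\in\mathcal K$. These boxes are disjoint and have volumes $4^{-l}2^{-|\mathbf k|}$. □

**Proof of Theorem 3.1.** Let $\mathbf A_bf(\mathbf x)$ be the $\Lambda$-average of $f$ over $B_{\mathbf x,b}$. We have $\bar\eta_b=\mathbf A_b(\eta h)/\mathbf A_bh$, and $h>0$ $\mu$-a.e. It suffices to prove $\mathbf A_bf\to f$ for $f=h$ and $f=\eta h$, in $\Lambda$-measure for (i) and $\Lambda$-a.e. for (ii). Fix $\varepsilon\in(0,1/2)$ and take $G,C$ from Lemma 3.1.

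(i) We use a minimax argument familiar from factorization theory. Fix $b$. The set
$$\Big\{w\in L^\infty(\lambda):0\le w\le1,\ \int w\,d\lambda\ge1-2\varepsilon\Big\}$$
is convex and weak\* compact. For each bounded $g\ge0$ with $\int g\,d\lambda=1$, it contains $w=\mathbb 1_{G\cap\{Mg\le C/\varepsilon\}}$, and this $w$ satisfies $\int wA_bg\,d\lambda\le C/\varepsilon$. The integral is bilinear in $(w,g)$ and weak\* continuous in $w$. By the minimax theorem of Fan (1953), one element $w_b$ works for all such $g$. Homogeneity and monotone convergence give
$$\int w_bA_bg\,d\lambda\le\frac C\varepsilon\int g\,d\lambda\qquad\text{for all }g\ge0.$$

For $\rho_\infty$ we have $\mathbf A_b=A_b^{\otimes l}$, so this bound can be applied in each variable in turn. Also $\int(1-w_b^{\otimes l})\,d\Lambda\le2l\varepsilon$. For every bounded Lipschitz $f'$ it follows that
$$\limsup_{b\to0}\int\min(1,|\mathbf A_bf-f|)\,d\Lambda\le2l\varepsilon+\big((C/\varepsilon)^l+1\big)\|f-f'\|_1 .$$
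Let $f'\to f$ in $L^1$, and then let $\varepsilon\to0$.

(ii) We follow the iteration of Jessen, Marcinkiewicz and Zygmund (1935). Put $\tilde M=\mathbb 1_GM$ and $\Phi_k(t)=t\log^k(e+t)$. Splitting $g\ge0$ at height $t/2$ gives
$$\lambda(\tilde Mg>t)\le\frac{2C}t\int_{\{g>t/2\}}g\,d\lambda.$$
For $k\ge1$, multiply by $\Phi_{k-1}'(t)\le k\log^{k-1}(e+t)$ and integrate over $t\ge1$. This gives
$$\int\Phi_{k-1}(\tilde Mg)\,d\lambda\le C_k\Big(1+\int\Phi_k(g)\,d\lambda\Big).$$
On $G^l$ we have $M^*g\le\tilde M_1\cdots\tilde M_lg$, where $\tilde M_i$ acts on the $i$th variable. Use the last inequality $l-1$ times and Lemma 3.1 once:
$$\Lambda\big(G^l\cap\{M^*g>t\}\big)\le\frac{C'}t\Big(1+\int\Phi_{l-1}(|g|)\,d\Lambda\Big). \tag{5.1}$$

By hypothesis $\int\Phi_{l-1}(f)\,d\Lambda<\infty$. Given $a>0$, truncation and bounded approximation in measure provide a bounded continuous $f'$ with $\int\Phi_{l-1}(a|f-f'|)\,d\Lambda\le1$. Lemma 3.2 yields
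$$\limsup_{b\to0}|\mathbf A_bf-f|\le4^lM^*(f-f')+|f-f'| .$$
Apply (5.1) and Markov's inequality to $a(f-f')$. The left side exceeds $(4^l+1)t$ on a subset of $G^l$ of measure at most $(2C'+1)/(at)$. Let $a\to\infty$, then $t\to0$, then $\varepsilon\to0$. □

**Proof of Lemma 3.3.** Fix $\mathbf w\in\mathcal W^l$ and draw $\mathbf w'$ uniformly. The longest common prefix of $w_i$ and $w_i'$ has length $k\le K$ with probability $2^{-k-1}$. The $l$ lengths therefore sum to $K$ with probability
$$\pi=\binom{K+l-1}{l-1}2^{-K-l}\ge\frac{K^{l-1}2^{-K-l}}{(l-1)!}.$$
In that case $\mathbf w$ and $\mathbf w'$ lie in a common $K$-box. Draw $\lceil\pi^{-1}\log(1/\gamma)\rceil$ independent points. The expected measure left uncovered by the boxes containing them is at most $\gamma$. Take a realization achieving this bound and add all coordinate permutations of its points. □

**Proof of Lemma 3.4.** We assign a vector of radii to each box. Extra digits then make these vectors carry a fixed share of the mass of the ball.

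Enumerate $\mathcal R$ as $R^j=\prod_iI_i^j$, $1\le j\le J$, with prefix lengths $k_i^j$. Put $A=l^{J(l-1)+1}$ and
$$e(j,i)=l^{(j-1)(l-1)+i}\quad(i<l),\qquad e(j,l)=3A-\sum_{i<l}e(j,i).$$
These numbers are distinct and lie in $(0,3A)$. Suppose that $l$ of them, with repetitions allowed, sum to $3A$. With no term of the form $e(j,l)$ the sum would be at most $A$, and with two it would be at least $4A$. So there is exactly one, say $e(j,l)$. Uniqueness of expansions in base $l$ forces the other $l-1$ terms to be $e(j,1),\dots,e(j,l-1)$.

Set
$$m=3lA,\qquad t(j,i)=mk_i^j+e(j,i),\qquad T=m(K+1),\qquad T_0=mK+3A.$$
The $t(j,i)$ are distinct, lie in $(0,T)$, and satisfy $\sum_it(j,i)=T_0$. Reduction modulo $m$ gives the converse:

(∗) If $l$ of the numbers $t(j,i)$, with repetitions allowed, sum to $T_0$, then they are $t(j,1),\dots,t(j,l)$ in some order, for a single $j$.

Let $H=(l+1)J$. For $w\in\mathcal W$ and $t\in\{0,\dots,T\}$, define
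$$g_w(t)=\begin{cases}lJ+j&\text{if }t=t(j,i)\text{ and }w\in I_i^j,\\0&\text{otherwise,}\end{cases}\qquad f_w(t)=Ht-g_w(t).$$
The function $f_w$ is nondecreasing from $0$ to $HT$, and $f_w(t)$ depends only on the first $\lfloor t/m\rfloor$ bits of $w$.

Let $Q=2^K(T+1)^l$ and $\mathcal U=\{1,\dots,Q\}^{HT}$. Write $(w,u)\sim_t(w',u')$ if $w,w'$ share their first $\lfloor t/m\rfloor$ bits and $u,u'$ share their first $f_w(t)$ letters. These are equivalence relations that refine as $t$ grows. The relation $\sim_0$ is trivial and $\sim_T$ is equality. Hence
$$\Delta(a,a')=T-\max\{t:a\sim_ta'\}$$
is an ultrametric.

Take $D=lT-T_0$. For $\mathbf t\in\{0,\dots,T\}^l$, let $C(\mathbf t)$ be the product of the $\sim_{t_i}$-classes of the $a_i$. Then $\beta(\mathbf a)$ is the union of the $C(\mathbf t)$ with $\sum_it_i=T_0$, and for such $\mathbf t$,
$$\mathsf u(C(\mathbf t))=2^{-\sum_i\lfloor t_i/m\rfloor}\,Q^{\,g(\mathbf t)-HT_0},\qquad g(\mathbf t)=\sum_ig_{w_i}(t_i).$$

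If a term of $g(\mathbf t)$ vanishes, then $g(\mathbf t)\le(l-1)H<l^2J$. Otherwise (∗) gives $t_i=t(j,\sigma(i))$ for some $j$ and some permutation $\sigma$. In this second case $g(\mathbf t)=l^2J+lj$, and $C(\mathbf t)=R\times V$ with $R=\prod_iI^j_{\sigma(i)}\in\mathcal R$.

The second case occurs because $\mathbf w\in\bigcup\mathcal R$. The maximum $g^*$ of $g$ is therefore attained only in that case, for one $j$ and at most $l!$ vectors. Each corresponding cell has measure $2^{-K}Q^{g^*-HT_0}$. All the other cells together have measure at most
$$(T+1)^lQ^{g^*-1-HT_0}=2^{-K}Q^{g^*-HT_0}.$$
Any maximizing cell is thus the required set. □

The two examples share two further ingredients. The first secures Assumption 2. Holroyd and Liggett (2016, Theorem 1) construct a stationary 1-dependent process on $\mathbb Z$ with four values whose consecutive terms always differ. Let $r_\nu=\max_i\|\mathbf v_i\|$. For each $\mathbf v\in\mathbb Z^N$ with $0<\|\mathbf v\|\le6r_\nu$, run independent copies of this process along the cosets of $\mathbb Z\mathbf v$. Let the *colour* $c_{\mathbf j}$ list all the resulting values at $\mathbf j$. The colour field is stationary, finitely dependent and takes values in a finite set $\Gamma$. Distinct sites within distance $6r_\nu$ have different colours.

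**Lemma 5.1.** *Let $X'_{\mathbf j}$ be a fixed function of the variables within distance $2r_\nu$ of $\mathbf j$ in an i.i.d. field independent of the colours. Let $Y_{\mathbf j}$ be a fixed function of $X'_{(\mathbf j)}$. Suppose that $X_{\mathbf j}=(c_{\mathbf j},X'_{\mathbf j})$ lies in a compact set $\mathcal C\subset\mathcal E$ in which points of different colours are at distance $1$. Then the field is stationary and finitely dependent. Assumptions 1 and 2 hold for every product metric, with $\mathcal F_k=\mathcal C^l$, and likewise for every nonempty subvicinity.*

**Proof.** Only Assumption 2 needs an argument. If $2b<c_\Psi$, then $B_{\mathbf x,b}\cap\mathcal C^l$ has the form $\{\boldsymbol\kappa\}\times B'$ for a single colour vector $\boldsymbol\kappa$. The joint probability vanishes if $0<\|\mathbf i-\mathbf j\|\le6r_\nu$, or if $\boldsymbol\kappa$ has probability zero. Otherwise $X'_{(\mathbf i)}$ and $X'_{(\mathbf j)}$ are independent. The joint probability is then at most
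$$\mathbb P(X'_{(\mathbf 0)}\in B')^2\le\mu(B_{\mathbf x,b})^2/p_0^2,$$
where $p_0$ is the least positive probability of a colour vector. The same argument applies to subvicinities. □

**Lemma 5.2.** *For a finitely dependent field there is $C$ such that, for all $\mathbf n$ and $b$,*
$$\mathbb EL_{\mathbf n}\ge\mathbb P(Y_{\mathbf 0}=1)-C\int\eta\,\bar\eta_b^{1/2}\,d\mu .$$

**Proof.** We may assume that $\mathcal J_{\mathbf n}$ is nonempty. Fix $\mathbf x$ in the support of $\mu$. Let $S$ be the sum in (2.1), and put $m=|\mathcal J_{\mathbf n}|\mu(B_{\mathbf x,b})$ and $\kappa=\bar\eta_b(\mathbf x)$. Then $\mathbb ES=m(2\kappa-1)$, and finite dependence gives $\operatorname{var}S\le C_1m$ with $C_1\ge1$.

The event $S>0$ requires a label $1$ in the window, so its probability is at most $\kappa m$. If $\kappa\le1/4$, Chebyshev's inequality also bounds it by $4C_1/m$. Hence $\mathbb P(g_{\mathbf n}(\mathbf x)=1)\le2\sqrt{C_1\kappa}$, and this bound is trivial for $\kappa>1/4$. Finally, $\mathbb EL_{\mathbf n}\ge\int\eta(\mathbf x)\,\mathbb P(g_{\mathbf n}(\mathbf x)=0)\,\mu(d\mathbf x)$. □

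**Proof of Theorem 3.2.**

*Step 1: parameters.* Let $h_0$ be the density of the colour vector $c_{(\mathbf 0)}$ with respect to the product of its marginals. Put
$$C_0=\log\max h_0+1-l\sum_{r\ge1}\log(1-4^{-r}).$$
Let $c_r=c(l,2^{-r})$ be the constant of Lemma 3.3, and set $K_0=0$. Choose integers $K_r\ge\max(1,2K_{r-1})$ so large that
$$\delta_r=2rc_rK_r^{1-l},\qquad\alpha_r=2^{r+1}l^2\delta_r$$
satisfy
$$\alpha_r\big(1+\chi(C_0+4lK_r)\big)\le\varepsilon2^{-r}. \tag{5.2}$$
This is possible because $l\ge2$ and $\chi(t)=o(t^{l-1})$. In particular $l^2\delta_r\le4^{-r}$.

Let $P_r\subset\mathcal W_r^l$ be given by Lemma 3.3 with $K=K_r$ and $\gamma=2^{-r}$. Let $\mathcal R_r$ be the family of $K_r$-boxes meeting $P_r$. Apply Lemma 3.4 to obtain $\mathcal U_r,T_r,D_r,\Delta_r$ and the balls $\beta_r$.

*Step 2: the curves.* Let $\mathcal C=\Gamma\times\prod_{r\ge1}(\mathcal W_r\times\mathcal U_r)$. Put $\tau_0=1$ and $\tau_r=\tau_{r-1}/(2lT_r)$. Points of different colours are at distance $1$. For other pairs of distinct points, set
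$$d(x,z)^p=\tau_r\Delta_r(x^r,z^r),$$
where $r$ is the first level at which they differ. Since $\tau_rT_r<\tau_{r-1}$, this is a compact ultrametric space. Every law on it satisfies Assumption 4.

It embeds isometrically in $L^q[0,1]$ in the standard way. Let $s_1>s_2>\cdots$ be the nonzero distances, and let $O_k(x)$ be the open ball of radius $s_k$ about $x$. Choose disjointly supported unit vectors $e_{k,O}$, one for each $k$ and each such ball, and map
$$x\mapsto\sum_k\Big(\frac{s_k^q-s_{k+1}^q}2\Big)^{1/q}e_{k,O_k(x)}.$$
If $d(x,z)=s_j$, then $O_k(x)\ne O_k(z)$ exactly for $k\ge j$, so the images are at distance $s_j$.

Define $b_r^p=\tau_r(D_r+1/2)$. We have $b_r^p<\tau_{r-1}$, and the levels beyond $r$ contribute at most $l\tau_{r+1}T_{r+1}=\tau_r/2$ to $\rho_p^p$. Thus, for $\mathbf x,\mathbf z\in\mathcal C^l$,
$$\mathbf z\in B_{\mathbf x,b_r}\iff\mathbf z,\mathbf x\text{ agree in colours and at all levels before }r,\text{ and }\mathbf z^r\in\beta_r(\mathbf x^r). \tag{5.3}$$

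*Step 3: the field.* The levels are generated independently of each other and of the colours. At level $r$, each site $\mathbf j$ is independently a *seed* with probability $\delta_r$, and carries an independent uniform element $\mathbf p_{\mathbf j}$ of $P_r$.

If $\mathbf k-\mathbf v_i$ is a seed for exactly one $i$, let $W^r_{\mathbf k}$ be the $i$th coordinate of $\mathbf p_{\mathbf k-\mathbf v_i}$. Otherwise let $W^r_{\mathbf k}$ be a fresh uniform word. Let the $U^r_{\mathbf k}$ be uniform on $\mathcal U_r$, independently of everything else. Put
$$X_{\mathbf k}=\big(c_{\mathbf k},(W^r_{\mathbf k},U^r_{\mathbf k})_{r\ge1}\big).$$

Let $\pi_r$ be the law of $W^r_{(\mathbf 0)}$. The set $\nu-\nu$ has at most $l^2$ sites. If it contains no seed, then $W^r_{(\mathbf 0)}$ is uniform. If its only seed is $\mathbf 0$, then $W^r_{(\mathbf 0)}=\mathbf p_{\mathbf 0}$, and this event has probability at least $\delta_r/2$. Hence, for some probability $\pi_r'$,
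$$\pi_r=(1-l^2\delta_r)\mathsf u+l^2\delta_r\pi_r',\qquad\pi_r(R)\ge\frac{\delta_r}{2|P_r|}\ge r\,\mathsf u(R)\quad(R\in\mathcal R_r). \tag{5.4}$$

Let $\mathcal H_r=\{\mathbf w:\pi_r(\mathbf w)>(1+2^{-r})\mathsf u(\mathbf w)\}$. On this set $l^2\delta_r\pi_r'>2^{-r}\mathsf u$. Therefore $\mathsf u(\mathcal H_r)\le2^rl^2\delta_r$ and $\pi_r(\mathcal H_r)\le\alpha_r$. Define
$$Y_{\mathbf j}=1\iff W^r_{(\mathbf j)}\notin\mathcal H_r\text{ for every }r.$$
The label is a function of $X_{(\mathbf j)}$, so $L^*=0$. By (5.2), $\mathbb P(Y_{\mathbf 0}=1)\ge1-\varepsilon$. Lemma 5.1 completes the proof of (a).

*Step 4: the density.* By (5.4), the law of $W^r_{\mathbf 0}$ is at least $(1-4^{-r})\mathsf u$. The density $h_r$ of level $r$ with respect to the product of its marginals thus satisfies
$$h_r\le(1-4^{-r})^{-l}\,\pi_r/\mathsf u .$$
The ratio $\pi_r/\mathsf u$ is at most $1+2^{-r}$ outside $\mathcal H_r$, and at most $2^{l(K_r+1)}$ everywhere.

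Let $r^*$ be the last level with $W^r_{(\mathbf 0)}\in\mathcal H_r$, or $0$ if there is none. It is almost surely finite by the Borel–Cantelli lemma. Since $\sum_{r\le r^*}(K_r+1)\le4K_{r^*}$,
$$\sup_n\log(h_0h_1\cdots h_n)\le C_0+4lK_{r^*}<\infty\qquad\mu\text{-a.s.}$$
These products are the densities of $\mu$ with respect to $\Lambda$ along a generating filtration. Their upper limit is the density of the absolutely continuous part of $\mu$, and the singular part is carried by the set where that limit is infinite (Durrett (2019), Theorem 4.3.5). So $\mu\ll\Lambda$, and by (5.2),
$$\mathbb E\chi(\iota)\le\chi(C_0)+\sum_r\alpha_r\chi(C_0+4lK_r)<\infty .$$
This proves (b).

*Step 5: the error.* By Lemma 3.3 and (5.4), $W^r_{(\mathbf 0)}$ lies outside $\bigcup\mathcal R_r$ with probability at most $2^{-r}+4^{-r}$. Hence, for $\mu$-almost every $\mathbf x$, Lemma 3.4 applies to $\beta=\beta_r(\mathbf x^r)$ for all large $r$. With (5.4), it gives
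$$(\pi_r\otimes\mathsf u)(\beta)\ge\pi_r(R)\,\mathsf u(V)\ge\frac{r\,\mathsf u(\beta)}{l!+1}.$$
Label $1$ requires the words at level $r$ to lie outside $\mathcal H_r$, and that part of $\beta$ has mass at most $2\mathsf u(\beta)$. By (5.3) and the independence of the levels,
$$\bar\eta_{b_r}(\mathbf x)\le\frac{2(l!+1)}r\longrightarrow0\qquad\mu\text{-a.e.}$$
Since $\mu(\eta=1)\ge1-\varepsilon$, Assumption 3 fails.

Finally take $b(\mathbf n)=b_r$, where $r$ is the largest integer with $r\,\mathcal N(b_r/2,\mathcal C^l,\rho_p)\le\hat{\mathbf n}$, or $r=1$ if there is none. Then $r\to\infty$ and the sequence is admissible. Lemma 5.2 and dominated convergence give (c). □

**Proof of Theorem 3.3.** The space is a product of finite spaces with two nonzero distances each, in the spirit of Davies (1971).

*Step 1: the field.* Put $\delta_1=0$ and $Q_1=1$. For $r\ge2$, put $\delta_r=\varepsilon2^{-r}/l$ and $Q_r=\lceil r/\delta_r\rceil$. Take independent variables as follows: fair bits $\sigma^r_{\mathbf j}$, Bernoulli variables $\xi^r_{\mathbf j}$ of mean $\delta_r$, and uniform variables $U^r_{\mathbf j}$ on $\{1,\dots,Q_r\}$. The curve $X_{\mathbf j}$ consists of its colour and the letters
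$$X^r_{\mathbf j}=\Big(\sigma^r_{\mathbf j}\oplus\xi^r_{\mathbf j},\ U^r_{\mathbf j},\ (\sigma^{r+1}_{\mathbf j+\mathbf v})_{\mathbf v\in(\nu-\nu)\setminus\{\mathbf 0\}}\Big),\qquad r\ge1,$$
where $\oplus$ is addition modulo $2$. Call the first entry the *side* and the entries of the last group the *witnesses*.

Two distinct letters of level $r$ are at distance $2^{-r}$ if their sides differ, and $2^{-r+1}$ if their sides agree. Different colours are at distance $1$. The maximum of these distances makes the product $\mathcal C$ of all the alphabets a compact metric space. It embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem.

Let $Z\subset\mathcal C^l$ be the set of $\mathbf x$ such that, for all $r\ge2$ and $i\ne i'$, the side of $x_i^r$ equals the witness of index $\mathbf v_i-\mathbf v_{i'}$ in $x_{i'}^{r-1}$. Put $Y_{\mathbf j}=\mathbb 1_Z(X_{(\mathbf j)})$. Then $L^*=0$. Since $l\ge2$, we have $Y_{\mathbf j}=1$ exactly when all the $\xi^r_{\mathbf j+\mathbf v_i}$ vanish, so $\mathbb P(Y_{\mathbf 0}=1)\ge1-\varepsilon$. Lemma 5.1 applies to this field.

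*Step 2: Assumption 4.* Under $\lambda$ the letters are independent and uniform. A ball about $x$ of radius in $[2^{-r},2^{-r+1})$ is contained in the cylinder fixing the colour and the first $r-1$ letters. It contains the half of that cylinder whose side at level $r$ is opposite to that of $x$. The average of $|f-f(x)|$ over the ball is therefore at most twice its average over the cylinder. The latter tends to zero almost everywhere, by martingale convergence applied to $|f-a|$ for rational $a$.

*Step 3: the error.* Fix $\mathbf x\in Z$ and let $\mathbf D=(d(x_i,X_{\mathbf v_i}))_{i\le l}$. This vector takes countably many values and is almost surely nonzero. We claim that, whenever $\max_it_i=2^{-r}$ with $r\ge2$,
$$\mathbb P(\mathbf D=\mathbf t,\,Y_{\mathbf 0}=1)\le\frac1r\,\mathbb P(\mathbf D=\mathbf t). \tag{5.5}$$

Choose $i$ with $t_i=2^{-r}$. On the event on the left, $X_{(\mathbf 0)}$ and $\mathbf x$ agree in colours and at all levels before $r$. Both lie in $Z$, so their sides at level $r$ agree. Since $d(x_i,X_{\mathbf v_i})\le2^{-r}$, this forces $X^r_{\mathbf v_i}=x_i^r$. The event therefore has the form
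$$F\cap\{\xi^r_{\mathbf v_i}=0,\ U^r_{\mathbf v_i}=u\},$$
where $u$ is fixed and $F$ depends only on the remaining variables. Its probability is at most $\mathbb P(F)/Q_r$.

Now consider $F\cap\{\xi^r_{\mathbf v_i}=1\}$, with $U^r_{\mathbf v_i}$ arbitrary. Only the letter $X^r_{\mathbf v_i}$ has changed, and its side is now opposite to that of $x_i^r$. The $i$th distance is still $2^{-r}$, so $\mathbf D=\mathbf t$ again. Thus $\mathbb P(\mathbf D=\mathbf t)\ge\delta_r\mathbb P(F)$, and (5.5) follows from $\delta_rQ_r\ge r$.

For any product metric, $\{X_{(\mathbf 0)}\in B_{\mathbf x,b}\}$ is a disjoint union of events $\{\mathbf D=\mathbf t\}$ with $\max_it_i\le b/c_\Psi$. Summing (5.5) gives
$$\bar\eta_b(\mathbf x)\le\frac1{\log_2(c_\Psi/b)}$$
for $b\le c_\Psi/4$ and every $\mathbf x\in Z$ in the support of $\mu$. Since $\eta=\mathbb 1_Z$, Lemma 5.2 completes the proof. □

## References

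Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Annals of the Institute of Statistical Mathematics* **58**, 619–633.

Aldaz, J. M. (2019). Boundedness of averaging operators on geometrically doubling metric spaces. *Annales Academiae Scientiarum Fennicae Mathematica* **44**, 497–503.

Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics* **10**, 340–355.

Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika* **18**, 157–160.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge: Cambridge University Press.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences of the USA* **39**, 42–47.

García-Cuerva, J. and Rubio de Francia, J. L. (1985). *Weighted Norm Inequalities and Related Topics*. Amsterdam: North-Holland.

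Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum of Mathematics, Pi* **4**, e9.

Jessen, B., Marcinkiewicz, J. and Zygmund, A. (1935). Note on the differentiability of multiple integrals. *Fundamenta Mathematicae* **25**, 217–234.

Le Donne, E. and Rigot, S. (2019). Besicovitch covering property on graded groups and applications to measure differentiation. *Journal für die reine und angewandte Mathematik* **750**, 241–297.

Pestov, V. G. (2025). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

Preiss, D. (1983). Dimension of metrics and differentiation of measures. In *General Topology and Its Relations to Modern Analysis and Algebra V*, 565–568. Berlin: Heldermann.

Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *Journal of the European Mathematical Society* **23**, 2439–2466.

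Saks, S. (1935). On the strong derivatives of functions of intervals. *Fundamenta Mathematicae* **25**, 235–252.

Wang, Z., Yu, J., Zhang, F., Zhang, X. and Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.

Younso, A. (2020). Nonparametric discrimination of areal functional data. *Brazilian Journal of Probability and Statistics* **34**, 112–126.
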